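# SHARP MESH CONDITIONS FOR THE VERIFICATION OF SECOND-ORDER OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained tracking problems for a monotone semilinear elliptic equation on a convex polygon or polyhedron. They are discretized on quasi-uniform meshes by linear elements and piecewise constant controls. Rösch and Wachsmuth showed that coercivity of the Lagrangian on the whole control space, with constant $\delta$ at a discrete solution, yields a nearby local minimizer with the same property. Their mesh size $h$ has to be of order $\delta^2$. We determine how far this can be relaxed when the Tikhonov parameter $\nu$ lies below a threshold fixed by the remaining data. Existence and local uniqueness of the minimizer then need no coupling of $h$ with $\nu$ or $\delta$. Coercivity on the whole space is inherited if $h\le c\sqrt{\nu\delta}$. Examples on the unit square, with bounded mesh-dependent targets, show that this condition is sharp for all $0<\delta\le\nu$ with $\nu$ small. They also show that the existence result fails if coercivity is tested only on the inactive elements.

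**1. Introduction.** Let (P) be the problem of minimizing

$$J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

among all pairs with

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad a\le u\le b\ \text{ a.e. in }\Omega. \tag{1.2}$$

The hypotheses on the data and on the mesh are collected at the end of this section.

Rösch and Wachsmuth [10] asked what a single computed solution reveals about (P). They assume that the second derivative of the Lagrangian at a discrete stationary point is coercive on the whole control space, with a constant $\delta>0$. On a fine enough mesh they conclude that (P) has a local minimizer nearby. They also show that this minimizer satisfies the same kind of coercivity, called (SSC). Their criterion [10, Corollary 6.7] can hold only if

$$4a_2a_4\,h<\delta^2, \tag{1.3}$$

where $a_2$ and $a_4$ are computable numbers. Since $\delta\le\nu$ always holds, this is severe for small $\nu$. The number $a_2$ contains the square root of the measure of the inactive elements. Even if this measure is of order $\nu$, (1.3) asks for $h=O(\nu^{3/2})$.

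We keep their hypothesis and determine which mesh condition it really requires. No assumption on the shape or size of the active set is made. The results are as follows.

1. Let $\nu\le\nu_0$ and $h\le h_0$, where $\nu_0$ and $h_0$ depend only on the fixed data. Then $\delta\ge0$ already implies that (P) has a nearby local minimizer. It is the only stationary point in a fixed neighborhood of the discrete state, and it satisfies a second-order condition with strongly active sets. The errors in state and adjoint state are $O(\min\{h,h^2/\nu\})$ (Theorem 5.2).
2. In the same range, the minimizer satisfies (SSC) if $h\le c\sqrt{\nu\delta}$ (Theorem 6.1). For arbitrary $\nu\le1$, the condition $h\le c\delta$ gives both existence and (SSC) (Corollary 6.2).
3. The error bound and the condition $h\le c\sqrt{\nu\delta}$ are sharp. On the uniform mesh of the square, for all small $h$ and $\nu$ and all $0<\delta\le\nu$ with $h\ge C\sqrt{\nu\delta}$, there is a problem that satisfies the hypothesis but whose unique global minimizer violates (SSC) (Theorem 7.2).
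4. The first result is false if coercivity is required only on the inactive elements. For small $h$ and $\nu\le h$, a strict discrete local minimizer can pass this test with $\delta=\nu/2$ and still have a fixed distance from all local minimizers of (P) (Theorem 7.4).

In the examples the nonlinearity is fixed. The target depends on $h$, $\nu$ and $\delta$, but stays bounded in $L^\infty(\Omega)$. The lower bounds concern the two tests just described, not every conceivable verification method. We determine orders of magnitude and, unlike [10], do not evaluate the constants.

The eigenvalue test on the inactive variables was used by Mittelmann [9]. The approach of [10] was continued by Rösch and Wachsmuth [11] and, for finitely many controls, by Akindeinde and Wachsmuth [2]. These methods need residuals that are small compared with the coercivity constant. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality by a bound on the adjoint state, with a threshold that tends to zero with $\nu$. For $\nu=0$, Casas, Wachsmuth and Wachsmuth [4] prove error estimates from assumptions on the unknown solution, including a bound for the level sets of its switching function. Strongly active sets go back to Dontchev, Hager, Poore and Yang [5].

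Two of our tools come from earlier work. The cutoff argument of Lemma 4.2 is due to Fuica and Jork [6, Theorem 4.1], who use it at stationary points of the undiscretized problem with $\nu=0$. What we add is that the hypothesis of [10] forces the smallness which this argument needs (Lemma 4.1). The auxiliary control of Section 3 is the postprocessed control of Meyer and Rösch [8]. We replace their assumption on the active set by a flux estimate, which is related to Savaré's results on positive parts [12].

Sections 2 and 3 treat the continuous and the discrete problem. Section 4 draws consequences from coercivity for small $\nu$. Existence is proved in Section 5 and (SSC) in Section 6. Section 7 contains the examples.

**Assumptions.**

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded convex polygon or polyhedron with boundary $\Gamma$. We have $Ay=-\operatorname{div}(\mathbf a\nabla y)+c_0y$, where $\mathbf a$ is a symmetric, uniformly positive definite, Lipschitz continuous matrix and $0\le c_0\in L^\infty(\Omega)$.

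**(A2)** $f\in C^2(\mathbb R)$, $f(0)=0$, $f'\ge0$, and $f''$ is locally Lipschitz continuous.

**(A3)** $a<b$ are real numbers, $0<\nu\le1$, and $\|y_d\|_{L^2(\Omega)}\le D$.

**(A4)** $\mathcal T_h$ belongs to a shape-regular, quasi-uniform family of conforming simplicial meshes. Its largest element diameter is $h\le1$.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. In Sections 2–6, all constants depend only on $\Omega,A,f,a,b,D$ and the constants in (A4).

**2. The continuous problem.** We refer to [13] for the standard theory of (P) and to [7] for elliptic regularity. Let $U_{ad}$ be the set of admissible controls. Every $u\in U_{ad}$ has a unique state $y_u$, and $\|y_u\|_{H^2}\le C$, $\|y_u\|_\infty\le M$. We alter $f$ outside $[-M-1,M+1]$ so that (A2) still holds and $f,f',f''$ are globally Lipschitz continuous. By (3.2) below, this does not affect the discrete states for small $h$.

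For a function $m$ with $0\le m\le\sup f'$, let $G_m=(A+m)^{-1}$ with Dirichlet conditions. This operator is self-adjoint, and

$$\|G_mv\|_{H^2}+\|G_mv\|_{C^{0,1/2}}\le C\|v\|,\qquad \|G_mv\|\le C\int_\Omega \operatorname{dist}(x,\Gamma)^{1/2}|v|\,dx\le C\|v\|_1. \tag{2.1}$$

The second estimate follows from the first by duality. The difference of two states has the form $y_u-y_{u_0}=G_m(u-u_0)$, where $m$ is a difference quotient of $f$.

Put $j(u)=J(y_u,u)$ and $p_u=G_{f'(y_u)}(y_u-y_d)$. Then $j'(u)v=(p_u+\nu u,v)$. A control is *stationary* if $u=P(p_u)$, where

$$P(s)=\min\{b,\max\{a,-s/\nu\}\}=b-\nu^{-1}(s+\nu b)_++\nu^{-1}(s+\nu a)_+ . \tag{2.2}$$

Local minimizers, understood in the sense of $L^2(\Omega)$, are stationary.

For bounded functions $y,p$ we define

$$Q(y,p;v)=\nu\|v\|^2+\int_\Omega\bigl(1-f''(y)p\bigr)\bigl(G_{f'(y)}v\bigr)^2dx,\qquad \lambda(y,p)=\inf_{\|v\|=1}Q(y,p;v).$$

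The form $Q$ is the second derivative of the Lagrangian along solutions of the linearized equation, and $j''(u)v^2=Q(y_u,p_u;v)$. Condition (SSC) at $u$ means $\lambda(y_u,p_u)>0$. Since $G_m$ is compact, $\lambda\le\nu$.

LEMMA 2.1. *If $y_1,y_2,p_1,p_2$ are bounded in $L^\infty(\Omega)$ by a fixed constant, then*

$$|\lambda(y_1,p_1)-\lambda(y_2,p_2)|\le C\bigl(\|y_1-y_2\|+\|p_1-p_2\|\bigr).$$

*Proof.* Let $\|v\|=1$ and $z_i=G_{f'(y_i)}v$. Then $\|z_i\|_\infty\le C$. From $z_1-z_2=G_{f'(y_1)}\bigl((f'(y_2)-f'(y_1))z_2\bigr)$ we get $\|z_1-z_2\|\le C\|y_1-y_2\|$. The norm $\|f''(y_1)p_1-f''(y_2)p_2\|$ is also bounded by the right-hand side of the claim. Inserting these bounds in $Q$ proves the lemma. $\square$

**3. The discrete solution.** Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise affine functions. Let $\Pi$ be the $L^2$-projection onto the piecewise constant functions. A *discrete stationary triple* $(\bar y_h,\bar u_h,\bar p_h)$ has $\bar y_h,\bar p_h\in V_h$ and satisfies, for all $v_h\in V_h$,

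$$\begin{aligned}\langle A\bar y_h,v_h\rangle+(f(\bar y_h),v_h)&=(\bar u_h,v_h),\\ \langle A\bar p_h,v_h\rangle+(f'(\bar y_h)\bar p_h,v_h)&=(\bar y_h-y_d,v_h),\qquad \bar u_h=P(\Pi\bar p_h).\end{aligned} \tag{3.1}$$

The coercivity hypothesis of [10], which we read for all directions in $L^2(\Omega)$, is $\lambda(\bar y_h,\bar p_h)\ge\delta$.

We fix such a triple. As in [10], we set $y^h=y_{\bar u_h}$ and $p^h=G_{f'(\bar y_h)}(\bar y_h-y_d)$. Both functions are bounded in $H^2(\Omega)$, and $\bar y_h,\bar p_h$ are their Galerkin approximations. The usual error estimates and inverse inequalities, see [3] and [10, Lemma 5.1], give

$$\begin{aligned}\|y^h-\bar y_h\|+\|p^h-\bar p_h\|+h\|\nabla(p^h-\bar p_h)\|&\le Ch^2,\\ \|y^h-\bar y_h\|_\infty+\|p^h-\bar p_h\|_\infty+\|p^h-\Pi\bar p_h\|_\infty&\le Ch^{1/2}.\end{aligned} \tag{3.2}$$

For $u\in U_{ad}$ we have $(A+f'(y_u))(p_u-p^h)=y_u-\bar y_h-(f'(y_u)-f'(\bar y_h))p^h$. Hence

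$$\|p_u-p^h\|_{H^2}\le C\|y_u-\bar y_h\|. \tag{3.3}$$

The effect of the control discretization is measured by the numbers

$$\gamma_T(t)=\int_T\bigl[(\bar p_h-t)_+-(\Pi\bar p_h-t)_+\bigr]dx\ge0,\qquad T\in\mathcal T_h,\ t\in\mathbb R .$$

LEMMA 3.1. *For every $t\in\mathbb R$ we have $\sum_T\gamma_T(t)\le Ch^2$.*

*Proof.* Write $q=\bar p_h$. By continuity we may assume that $t$ is not a nodal value of $q$. In particular $t\ne0$. Let $\sigma_T(t)$ be the $(N-1)$-dimensional measure of $T\cap\{q=t\}$. We first show

$$\gamma_T(t)\le (N+1)^{N-1}h^2\,\bigl|\nabla q|_T\bigr|\,\sigma_T(t). \tag{3.4}$$

Only the case $\min_Tq<t<\max_Tq$ needs a proof. Let $t\ge\Pi q$, so that $\gamma_T(t)=\int_T(q-t)_+$. Since $\Pi q$ is the mean of the vertex values,

$$t-\min_Tq\ge\frac{\max_Tq-\min_Tq}{N+1}.$$

Consider a level $t'>t$. A homothety centered at a minimizing vertex, with ratio at least $1/(N+1)$, maps the section at level $t'$ into the section at level $t$. Thus $\sigma_T(t')\le(N+1)^{N-1}\sigma_T(t)$, and therefore

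$$|T\cap\{q>t\}|\le(N+1)^{N-1}h\,\sigma_T(t).$$

Together with $q-t\le h|\nabla q|$ on $T$, this gives (3.4). For $t<\Pi q$ we have $\gamma_T(t)=\int_T(t-q)_+$, and the argument is symmetric.

Let $O=\{q>t\}$ if $t>0$, and $O=\{q<t\}$ if $t<0$. The closure of $O$ does not meet $\Gamma$. We apply the divergence theorem to the constant field $\nabla q$ on each $T\cap O$ and sum over $T$. This gives

$$\sum_T\bigl|\nabla q|_T\bigr|\,\sigma_T(t)\le\sum_F\int_F\bigl|[\partial_nq]\bigr|,$$

where $F$ runs over the interior faces and $[\cdot]$ denotes the jump. The gradient of $p^h\in H^2(\Omega)$ has no jumps. By the scaled trace inequality and (3.2), the last sum is at most

$$C\bigl(h^{-1}\|\nabla(q-p^h)\|_1+\|D^2p^h\|_1\bigr)\le C.\qquad\square$$

We now introduce $\tilde u=P(\bar p_h)\in U_{ad}$ and its state $\tilde y$. At every point, $\tilde u$ minimizes $H(u)=\bar p_hu+\frac\nu2u^2$ over $[a,b]$. By (2.2),

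$$\int_T(\tilde u-\bar u_h)\,dx=\nu^{-1}\bigl(\gamma_T(-\nu a)-\gamma_T(-\nu b)\bigr). \tag{3.5}$$

COROLLARY 3.2. *We have*

$$\int_\Omega\bigl(H(\bar u_h)-H(\tilde u)\bigr)dx\le Ch^2,\qquad \|\tilde y-\bar y_h\|\le Ch^2/\nu .$$

*Proof.* The function $\Phi(s)=-sP(s)-\frac\nu2P(s)^2$ has derivative $-P$. Up to an affine function, it therefore equals $\nu^{-1}\int_{-\nu b}^{-\nu a}(s-t)_+dt$. Since $\bar u_h$ is piecewise constant, the first integral is

$$\int_\Omega\bigl(\Phi(\bar p_h)-\Phi(\Pi\bar p_h)\bigr)dx=\nu^{-1}\int_{-\nu b}^{-\nu a}\sum_T\gamma_T(t)\,dt\le Ch^2 .$$

Duality and the Poincaré inequality on the elements give

$$\|G_m(v-\Pi v)\|\le Ch\|v-\Pi v\|. \tag{3.6}$$

Hence $\|\tilde y-y^h\|\le C\|\Pi\tilde u-\bar u_h\|_1+Ch^2\|\nabla\tilde u\|$. The first term is at most $Ch^2/\nu$ by (3.5) and Lemma 3.1. So is the second, because $|\nabla\tilde u|\le|\nabla\bar p_h|/\nu$. Now apply (3.2). $\square$

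**4. Coercivity for small Tikhonov parameters.** For small $\nu$, nonnegativity of $Q$ on the whole space is almost a pointwise condition. Put $w^h=1-f''(y^h)p^h$.

LEMMA 4.1. *If $\lambda(\bar y_h,\bar p_h)\ge0$, then $w^h\ge-C(\nu^{1/9}+h^{1/2})$ in $\Omega$.*

*Proof.* The function $w^h$ is bounded in $C^{0,1/2}(\bar\Omega)$ and equals $1$ on $\Gamma$. So there is a constant $r_0\in(0,1]$ such that $w^h(x_0)<0$ implies $\operatorname{dist}(x_0,\Gamma)\ge r_0$.

Take such a point and $r\le r_0$. Let $z(x)=\varphi((x-x_0)/r)$ with a fixed nonzero test function $\varphi$ on the unit ball. Then $v=(A+f'(\bar y_h))z$ satisfies $\|v\|^2\le Cr^{-4}\|z\|^2$. With (3.2) we obtain

$$0\le Q(\bar y_h,\bar p_h;v)\le\bigl(C\nu r^{-4}+w^h(x_0)+Cr^{1/2}+Ch^{1/2}\bigr)\|z\|^2 .$$

Choose $r=r_0\nu^{2/9}$. $\square$

The weight $w^h$ can be small only where $|p^h|$ is large, and there the control sits firmly at a bound. To use this, we put

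$$\eta=\frac1{6(1+\sup|f''|)},\qquad \Omega_1=\{|p^h|>\eta\},\qquad \Omega_2=\{|p^h|\ge2\eta\}.$$

LEMMA 4.2. *There is a constant $\kappa>0$ with the following property. Let $w\in L^\infty(\Omega)$ satisfy*

$$w\ge-\kappa\ \text{ in }\Omega,\qquad w\ge\tfrac12\ \text{ in }\Omega\setminus\Omega_2 . \tag{4.1}$$

*Let $z=G_mv$, and assume that $\|z\|_\infty\le2M$ or that $v=0$ on $\Omega_1$. Then*

$$\int_\Omega wz^2dx\ge2\kappa\|z\|^2-\frac\eta2\|v\|_{L^1(\Omega_1)} .$$

*Proof.* By the Hölder continuity of $p^h$, the distance between $\Omega_2$ and $\bar\Omega\setminus\Omega_1$ is bounded below. So there is a Lipschitz function $0\le\zeta\le1$ with $\zeta=1$ on $\Omega_2$, $\zeta=0$ outside $\Omega_1$, and $|\nabla\zeta|\le C$. Testing the equation with $\zeta^2z$ gives

$$\langle(A+m)(\zeta z),\zeta z\rangle=(v,\zeta^2z)+\int_{\Omega\setminus\Omega_2}z^2\,\mathbf a\nabla\zeta\cdot\nabla\zeta\,dx .$$

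The left-hand side is at least $c\|z\|^2_{L^2(\Omega_2)}$. In both cases of the lemma, therefore,

$$\|z\|^2\le C_1\bigl(\|z\|^2_{L^2(\Omega\setminus\Omega_2)}+2M\|v\|_{L^1(\Omega_1)}\bigr).$$

Put $\theta=\min\{1/2,\eta/(4M)\}$ and $\kappa=\theta/(3C_1)$. Then

$$\int_\Omega wz^2dx\ge\theta\|z\|^2_{L^2(\Omega\setminus\Omega_2)}-\kappa\|z\|^2\ge2\kappa\|z\|^2-2M\theta\|v\|_{L^1(\Omega_1)}.\qquad\square$$

**5. Growth of the objective and existence of a minimizer.** Like [10], we compare values of the objective on a neighborhood of $\bar u_h$. Our neighborhood is defined through the states:

$$\mathcal N=\{u\in U_{ad}:\|y_u-\bar y_h\|\le R\}.$$

LEMMA 5.1. *There are constants $R,\nu_0,h_0>0$ such that the following holds if $\nu\le\nu_0$, $h\le h_0$ and $\lambda(\bar y_h,\bar p_h)\ge0$. Let $u,u_0\in\mathcal N$, $v=u-u_0$, $z=y_u-y_{u_0}$, and $p\in\{p^h,p_{u_0}\}$. Then*

$$j(u)-j(u_0)\ge(p+\nu u_0,v)-\frac\eta4\|v\|_{L^1(\Omega_1)}+\frac\nu2\|v\|^2+\kappa\|z\|^2-C\|p_{u_0}-p\|_{H^2}\|z\| . \tag{5.1}$$

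*Moreover, $\bar u_h=\tilde u$ on $\Omega_1$. For $q\in\{\bar p_h,p_{u_0}\}$ we have $|q+\nu P(q)|>\eta/2$ on $\Omega_1$, and*

$$(q+\nu P(q))(u-P(q))\ge\frac\eta2\chi_{\Omega_1}|u-P(q)|\quad\text{a.e. in }\Omega. \tag{5.2}$$

*Proof.* Write $y_0=y_{u_0}$ and $r=(A+f'(y_0))(p_{u_0}-p)$. Then

$$y_0-y_d=r+(A+f'(y_0))p,\qquad (A+f'(y_0))z=v-\bigl(f(y_0+z)-f(y_0)-f'(y_0)z\bigr).$$

Expanding the squares in $J$ gives the identity

$$j(u)-j(u_0)=(r,z)+(p+\nu u_0,v)+\frac\nu2\|v\|^2+\frac12\int_\Omega wz^2dx, \tag{5.3}$$

where

$$w=1-2p\int_0^1(1-s)f''(y_0+sz)\,ds .$$

We use the inequality $\|\cdot\|_\infty\le C\|\cdot\|^{1/4}\|\cdot\|_{H^2}^{3/4}$ together with (3.2) and (3.3). It shows that the maximum norms of $y_u-y^h$, $y_0-y^h$ and $p_{u_0}-p^h$ are at most $C(R+h^2)^{1/4}$ for $R\le1$. The same bound follows for $w-w^h$.

By Lemma 4.1 we can choose $R,\nu_0,h_0$ so small that $w\ge-\kappa$. We also arrange that $\nu\max\{|a|,|b|\}\le\eta/4$, and that $p_{u_0}$, $\bar p_h$ and $\Pi\bar p_h$ differ from $p^h$ by at most $\eta/4$. Outside $\Omega_2$ we then have $|p|\le3\eta$, hence $w\ge1/2$. So (4.1) holds, and Lemma 4.2 turns (5.3) into (5.1).

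On $\Omega_1$, the functions $p_{u_0}$, $\bar p_h$ and $\Pi\bar p_h$ have the sign of $p^h$ and modulus greater than $3\eta/4$. So $P$ maps them to the same bound, and $|q+\nu P(q)|>\eta/2$ there. The left-hand side of (5.2) is nonnegative everywhere by the definition of $P$. This proves (5.2). $\square$

From now on we write

$$\varepsilon=\min\{h,\,h^2/\nu\}.$$

THEOREM 5.2. *Assume (A1)–(A4). There are positive constants $\nu_0,h_0,R,\kappa,\tau,C$ with the following property. Let $\nu\le\nu_0$ and $h\le h_0$, and let a discrete stationary triple satisfy $\lambda(\bar y_h,\bar p_h)\ge0$. Then $\mathcal N$ contains exactly one stationary control $\hat u$, and this control is a local minimizer of (P). With its state $\hat y$ and adjoint state $\hat p$ we have*

$$j(u)-j(\hat u)\ge\kappa\|y_u-\hat y\|^2+\frac\nu2\|u-\hat u\|^2\qquad\text{for all }u\in\mathcal N, \tag{5.4}$$

$$Q(\hat y,\hat p;v)\ge\nu\|v\|^2\qquad\text{if }v=0\text{ on }\{|\hat p+\nu\hat u|>\tau\}, \tag{5.5}$$

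$$\|\hat y-\bar y_h\|+\|\hat p-\bar p_h\|\le C\varepsilon,\qquad \sqrt\nu\,\|\hat u-\bar u_h\|\le Ch. \tag{5.6}$$

*Proof.* We take the constants of Lemma 5.1 and decrease $h_0$ where necessary.

*Existence.* By (3.2), $\bar u_h\in\mathcal N$. We use (5.1) with $u_0=\bar u_h$ and $p=p^h$. By (3.2) and (3.3), the last term is $O(h^2)$, and so is the error made in replacing $p^h$ by $\bar p_h$.

On $\Omega_1$ we have $\bar u_h=P(\bar p_h)$, so (5.2) absorbs the $L^1$-term. Outside $\Omega_1$ we use

$$(\bar p_h+\nu\bar u_h)v+\frac\nu2v^2=H(u)-H(\bar u_h)\ge-\bigl(H(\bar u_h)-H(\tilde u)\bigr).$$

Corollary 3.2 now yields

$$j(u)-j(\bar u_h)\ge\kappa\|y_u-y^h\|^2-Ch^2\qquad\text{for all }u\in\mathcal N . \tag{5.7}$$

Weak convergence of controls implies strong convergence of states. Hence $j$ attains its minimum over $\mathcal N$ at some $\hat u$. By (5.7), $\|\hat y-\bar y_h\|\le Ch<R$. So $\hat u$ is a local minimizer of (P).

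*Growth and uniqueness.* Let $u_0\in\mathcal N$ be any stationary control. Then (5.1) with $p=p_{u_0}$ and (5.2) give (5.4) with $u_0$ in place of $\hat u$. Thus $u_0$ is the unique minimizer over $\mathcal N$, and $u_0=\hat u$.

The proof of Lemma 5.1, with $u=u_0=\hat u$, shows that $1-f''(\hat y)\hat p$ satisfies (4.1). For $\tau=\eta/2$, the directions in (5.5) vanish on $\Omega_1$. So Lemma 4.2 proves (5.5).

*Error estimates.* By (5.7), $j(\bar u_h)-j(\hat u)\le Ch^2$. With (5.4) this gives the estimate for the control. For $h\ge\nu$, the estimate for the state was obtained above.

Let $h<\nu$. Corollary 3.2 gives $\|\tilde y-\bar y_h\|\le Ch^2/\nu\le Ch$, so $\tilde u\in\mathcal N$. We use (5.1) with $u=\hat u$, $u_0=\tilde u$, $p=p^h$, and (5.2) with $q=\bar p_h$. In view of (3.2) and (3.3),

$$0\ge j(\hat u)-j(\tilde u)\ge\frac\nu2\|v\|^2+\kappa\|z\|^2-Ch^2\|v\|-C\frac{h^2}\nu\|z\| .$$

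Young's inequality gives $\|\hat y-\tilde y\|=\|z\|\le Ch^2/\nu$. This proves the estimate for the state. The estimate for the adjoint state follows from (3.2) and (3.3). $\square$

**6. Transfer of the sufficient condition.** It remains to carry the coercivity on the whole space over to $\hat u$.

THEOREM 6.1. *In the situation of Theorem 5.2, let $\lambda(\bar y_h,\bar p_h)\ge\delta>0$. Then $\lambda(\hat y,\hat p)\ge\delta-C\varepsilon$. In particular, there is a constant $c>0$ such that $\hat u$ satisfies (SSC) with constant $\delta/2$ if*

$$h\le c\sqrt{\nu\delta}. \tag{6.1}$$

*Proof.* Combine Lemma 2.1 with (5.6), and use $\varepsilon\le h^2/\nu$. $\square$

For the remaining values of $\nu$, a standard perturbation argument around $\tilde u$ applies.

COROLLARY 6.2. *Assume (A1)–(A4). There are constants $c,C>0$ such that the following holds for all $\nu\in(0,1]$. If a discrete stationary triple satisfies $\lambda(\bar y_h,\bar p_h)\ge\delta>0$ and $h\le c\delta$, then (P) has a local minimizer $\hat u$ with $\sqrt\nu\,\|\hat u-\bar u_h\|\le Ch$ and $\lambda(\hat y,\hat p)\ge\delta/2$.*

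*Proof.* For $\nu\le\nu_0$ this follows from Theorems 5.2 and 6.1, because $\delta\le\nu$.

Let $\nu>\nu_0$. By Corollary 3.2, (3.2) and (3.3),

$$\|y_u-\bar y_h\|+\|p_u-\bar p_h\|\le C\bigl(\|u-\tilde u\|+h^2\bigr)\qquad\text{for all }u\in U_{ad}.$$

For small $c_1$ and $c$, Lemma 2.1 gives $\lambda(y_u,p_u)\ge\delta/2$ on the convex set $\{u\in U_{ad}:\|u-\tilde u\|\le c_1\delta\}$. Since $(\bar p_h+\nu\tilde u,u-\tilde u)\ge0$, Taylor's formula shows on this set

$$j(u)-j(\tilde u)\ge-Ch^2\|u-\tilde u\|+\frac\delta4\|u-\tilde u\|^2 .$$

A minimizer $\hat u$ over the set thus satisfies $\|\hat u-\tilde u\|\le Ch^2/\delta<c_1\delta$ if $c$ is small. So it is a local minimizer of (P). Finally, $\|\tilde u-\bar u_h\|\le\nu_0^{-1}\|\bar p_h-\Pi\bar p_h\|\le Ch$. $\square$

**7. Examples.** We take $\Omega=(0,1)^2$, $A=-\Delta$, $a=1$ and $b=2$. The nonlinearity is a fixed function satisfying (A2) with

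$$f(y)=y-\tfrac12y^2\qquad\text{for }|y|\le\tfrac12 .$$

The mesh consists of squares of side $k=1/n$, cut by parallel diagonals, so that $h=\sqrt2k$.

Comparison with $x_1(1-x_1)$ gives $0\le y_u\le1/4$. For small $k$, the discrete states satisfy $|y_h|\le1/2$. On these ranges $f''=-1$, so the weight in $Q(y,p;\cdot)$ is $1+p$. All potentials $m$ below take values in $[0,2]$.

Let $K=[\frac1{32},\frac{31}{32}]^2$. The maximum principle and the positivity of the Green's function of $-\Delta+2$ give

$$G_mv\ge0\ \text{ in }\Omega,\qquad G_mv\ge c\int_Kv\,dx\ \text{ on }K,\qquad\text{if }v\ge0 . \tag{7.1}$$

In this section, $c$ and $C$ are independent of all the parameters $\nu,\delta,k,\rho,s_0,s,t$ used below.

**7.1. Construction of the data.** We prescribe the discrete adjoint state and compute the target from it.

LEMMA 7.1. *Let $p\in W^{2,\infty}(\Omega)$ vanish on $\Gamma$, and let $\bar p_h$ be its nodal interpolant. Put $\bar u_h=P(\Pi\bar p_h)$, and let $\bar y_h$ be the discrete state of $\bar u_h$. There is a function $p^*$ vanishing on $\Gamma$, with*

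$$\|p^*-p\|_{W^{i,\infty}}\le Ck^{2-i}\|p\|_{W^{2,\infty}},\qquad i=0,1,2,$$

*such that (3.1) holds for $y_d=\bar y_h-f'(\bar y_h)\bar p_h+\Delta p^*$. For small $k$ and every $u\in U_{ad}$,*

$$(-\Delta+f'(y_u))(p_u-p^*)=(1+\bar p_h)(y_u-\bar y_h)+f'(y_u)(\bar p_h-p^*). \tag{7.2}$$

*Proof.* For every interior edge $F$, take a scaled copy of a fixed nonnegative radial bump, supported in the disc of radius $k/8$ around the midpoint of $F$. These discs are disjoint and meet no other edge. We add multiples of the bumps to $p$ so that the resulting function $p^*$ satisfies $\int_F(p^*-\bar p_h)=0$ on every edge. The amplitudes are at most $Ck^2\|p\|_{W^{2,\infty}}$, which gives the estimates.

By the divergence theorem, $\nabla(p^*-\bar p_h)$ has mean zero on every triangle. Hence $(\nabla\bar p_h,\nabla v_h)=(-\Delta p^*,v_h)$ for all $v_h\in V_h$, and (3.1) follows. Equation (7.2) follows from the definition of $y_d$ and from $f'(\bar y_h)-f'(y_u)=y_u-\bar y_h$. $\square$

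Let $B=[\frac14,\frac34]^2$ and $B_0=[\frac38,\frac58]^2$. We fix three smooth functions:

- a nondecreasing function $g$ with $g(\xi)=\xi$ for $|\xi|\le\frac12$ and $g(\xi)=\pm1$ for $\pm\xi\ge2$;
- a function $0\le\omega\le1$ with $\omega=0$ on $\Gamma$, $\omega=1$ on $[\frac18,\frac78]^2$, and $\omega\ge c\,x_1(1-x_1)x_2(1-x_2)$;
- a function $0\le\psi\le1$, supported in the interior of $B$, with $\psi=1$ near $B_0$.

Let $S=[\frac12-\ell,\frac12+\ell]^2$ with $\ell\in[\frac14,\frac14+k)$, and let $d(x)=\operatorname{dist}(x,S)$. For $0<\rho\le1/20$, $s\ge4/\rho$ and $t\ge0$ we set

$$p=\omega\,g\bigl(s(d-\rho)\bigr)-t\psi . \tag{7.3}$$

The factor $g(s(d-\rho))$ equals $-1$ where $d\le\rho/2$. So $\|p\|_{W^{2,\infty}}$ is bounded in terms of $\rho,s,t$.

For small $k$ we have $p=\omega$ outside $[\frac18,\frac78]^2$. Inside this square, $p=s(d-\rho)$ wherever $|p|<1/2$. For small $\nu$, the set $\{-2\nu\le p\le-\nu\}$ is therefore a band of width $\nu/s$. It consists of four straight pieces parallel to the axes and four quarter rings of radius at most $\rho$. The control $P(p)$ equals $2$ on the inner side of the band and $1$ on the outer side.

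We call a triangle near the band *straight* if it lies in one of the four half-strips over the sides of $S$. On such a triangle $p$ is affine, and $\bar p_h=p$. The choice of $\ell$ fixes the position of the straight pieces relative to the mesh lines. By symmetry, this position is the same on all four sides.

**7.2. Sharpness of the mesh condition.**

THEOREM 7.2. *For the equation and meshes above there are constants $D,c_*,C_*,\nu_1,h_1>0$ with the following property. Let $0<\delta\le\nu\le\nu_1$ and $h\le h_1$. Then there are a target with $\|y_d\|_\infty\le D$ and a discrete stationary triple with $\lambda(\bar y_h,\bar p_h)\ge\delta$ such that:*

*(i) the control $\hat u$ of Theorem 5.2 is the unique global minimizer of (P);*

*(ii) $\|\hat y-\bar y_h\|\ge c_*\varepsilon$ and $\|\hat p-\bar p_h\|\ge c_*\varepsilon$;*

*(iii) $\lambda(\hat y,\hat p)<0$ if $h\ge C_*\sqrt{\nu\delta}$.*

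*Proof.* We use (7.3) and Lemma 7.1. A small $\rho$ and a large $s_0\ge4/\rho$ will be fixed at the end, independently of $\nu,\delta,k$. The symbol $o(\cdot)$ refers to $\nu+k\to0$ for fixed $\rho$ and $s_0$, uniformly in $\delta$.

*Step 1: position of the band.* We distinguish two cases.

(a) If $\nu/s_0\ge k/2$, choose $s\in[s_0,3s_0]$ such that $\nu/(sk)\in\{\frac12,\frac32,\dots\}$. Choose $\ell$ such that the straight pieces of $\{p=-\nu\}$ lie on mesh lines. Those of $\{p=-2\nu\}$ then bisect a row of squares.

(b) If $\nu/s_0<k/2$, choose $s=4s_0$, so that $\nu/s<k/8$. Choose $\ell$ such that each straight piece of $\{p=-\nu\}$ lies at distance $k/8$ from a mesh line, on the inner side of that line.

Put $\varepsilon'=\min\{k,sk^2/\nu\}$. Then $\varepsilon'\ge\varepsilon/2$ and $k^2=o(\varepsilon')$. The functions $\bar u_h$, $\tilde u$ and $\bar y_h$ do not depend on $t$.

*Step 2: the discrete control is too large on average.* We claim that

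$$\Pi\tilde u-\bar u_h=-\mu_1+\mu_2,\qquad c\varepsilon'\le\|\mu_1\|_1\le C\varepsilon',\qquad\|\mu_2\|_1\le C\rho\,\varepsilon', \tag{7.4}$$

where $\mu_1\ge0$ is supported in $K$.

By (3.5), only triangles meeting one of the curves $\{p=-\nu\}$ and $\{p=-2\nu\}$ contribute. There are at most $C/k$ of them, and for $k\le\rho$ at most $C\rho/k$ of them are not straight. On every triangle that meets the band,

$$|\tilde u-\bar u_h|\le\min\{1,Csk/\nu\}\le C\varepsilon'/k . \tag{7.5}$$

Let $-\mu_1$ and $\mu_2$ be the contributions of the straight and of the other triangles. The upper bounds in (7.4) follow from (7.5).

In case (a), $\gamma_T(-\nu)=0$ on all straight triangles. On those in the bisected row,

$$\gamma_T(-2\nu)=s\int_0^{k/2}\xi\Bigl(\frac k2-\xi\Bigr)d\xi=\frac{sk^3}{48}.$$

In case (b), each straight piece of the band lies within distance $k/4$ of the mesh line. The centroids of the triangles it meets have distance at least $k/3$ from that line. So $\bar u_h=2\ge\tilde u$ on these triangles, and $\tilde u=1$ on a strip of width $k/8$.

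In both cases $\mu_1\ge0$, and at least $1/k$ squares contribute at least $k\varepsilon'/24$ each. This proves (7.4).

The triangles that meet the band have total area at most $C(\nu/s+k)\le Ck^2/\varepsilon'$. On all other triangles $\tilde u$ is constant. By (7.5), $\|\tilde u-\Pi\tilde u\|^2\le C\varepsilon'$. Thus (3.6) gives

$$\|G_m(\tilde u-\Pi\tilde u)\|\le Ck\sqrt{\varepsilon'}=o(\varepsilon'). \tag{7.6}$$

*Step 3: choice of $t$ and of a test direction.* The weight $w_h=1+\bar p_h$ satisfies $w_h\ge-t\chi_B$ in $\Omega$ and $w_h=-t$ on $B_0$. Fix a nonzero smooth function $z_0$ supported in $B_0$, and put $v_0=(-\Delta+f'(\bar y_h))z_0$. Then $\|v_0\|^2\le\Lambda\|z_0\|^2$ with a fixed $\Lambda$, and

$$Q(\bar y_h,\bar p_h;v_0)=\nu\|v_0\|^2-t\|z_0\|^2 .$$

Hence $\lambda(\bar y_h,\bar p_h)$, which is continuous in $t$, equals $\nu$ at $t=0$ and is nonpositive at $t=\Lambda\nu$.

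If $\delta\ge\nu/2$, take $t=0$ and $v=v_0/\|v_0\|$. If $\delta<\nu/2$, take $t\in(0,\Lambda\nu]$ with $\lambda(\bar y_h,\bar p_h)=\delta$, and a unit vector $v$ with $Q(\bar y_h,\bar p_h;v)\le3\delta/2$. Put $z=G_{f'(\bar y_h)}v$. In the second case,

$$t\|z\|^2_{L^2(B)}\ge-\int_\Omega w_hz^2dx\ge\nu-\frac32\delta\ge\frac\nu4 .$$

In both cases we have $t\le\Lambda\nu$, $\lambda(\bar y_h,\bar p_h)\ge\delta$, and

$$\|v\|=1,\qquad Q(\bar y_h,\bar p_h;v)\le2\delta,\qquad\|z\|^2_{L^2(B)}\ge\frac1{4\Lambda}. \tag{7.7}$$

The target is bounded by a number $D$ that depends only on $\rho$ and $s_0$. So Theorem 5.2 applies for small $\nu$ and $k$, and it gives $\|\hat y-\bar y_h\|=o(1)$.

*Step 4: the reaction of the control is small.* Put $e=\hat p-\bar p_h$. By Lemma 7.1, (2.1) and (3.2),

$$e=G_{f'(\hat y)}\bigl(w_h(\hat y-y^h)\bigr)+o(\varepsilon')\qquad\text{in }L^\infty(\Omega). \tag{7.8}$$

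Let $E=\max\{\|\hat p-p\|_\infty,\|\bar p_h-p\|_\infty\}$. Since $|w_h|\le2$, we get

$$E\le C\|\hat y-y^h\|+o(\varepsilon')=o(1). \tag{7.9}$$

The function $P$ is nonincreasing, so $|\hat u-\tilde u|\le P(p-E)-P(p+E)$. This bound vanishes except in two regions.

In the first region, $p=s(d-\rho)$. The level curves of $d$ have bounded length, so by the coarea formula the integral of the bound over this region is at most

$$\frac Cs\int_{\mathbb R}\bigl(P(\xi-E)-P(\xi+E)\bigr)d\xi=\frac{2CE}s .$$

In the second region, $p=\omega<E$. We have $\operatorname{dist}(x,\Gamma)^2\le C\omega$, and $\omega^{-3/4}$ is integrable. Hence

$$\int_{\{\omega<E\}}\operatorname{dist}(x,\Gamma)^{1/2}dx\le CE\int_{\{\omega<E\}}\omega^{-3/4}dx=o(1)\,E .$$

With the weighted estimate in (2.1) we conclude that

$$\|G_m(\hat u-\tilde u)\|\le\bigl(C/s_0+o(1)\bigr)E . \tag{7.10}$$

Now write $\hat y-y^h=G_m(\hat u-\bar u_h)$ and

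$$\hat u-\bar u_h=-\mu_1+\mu_2+(\tilde u-\Pi\tilde u)+(\hat u-\tilde u).$$

For large $s_0$, the estimates (7.4), (7.6), (7.9) and (7.10) give $\|\hat y-y^h\|+E\le C\varepsilon'$ by absorption. Using them once more, we obtain

$$\|\hat y-y^h+G_m\mu_1\|\le\vartheta\varepsilon',\qquad\vartheta=C(\rho+1/s_0)+o(1). \tag{7.11}$$

*Step 5: the weight decreases.* The negative part of $w_h$ is at most $t=o(1)$. Moreover, $w_h\ge1$ on $K\setminus[\frac1{16},\frac{15}{16}]^2$. Applying (7.1) twice, we find

$$G_{f'(\hat y)}\bigl((w_h)_+G_m\mu_1\bigr)\ge c\,\varepsilon'\chi_B\qquad\text{in }\Omega .$$

So (7.8) and (7.11) yield, with a new $\vartheta$ of the same form,

$$e\le-c\,\varepsilon'\chi_B+\vartheta\varepsilon'\qquad\text{in }\Omega . \tag{7.12}$$

Take $z$ from Step 3 and put $\hat v=(-\Delta+f'(\hat y))z=v-(\hat y-\bar y_h)z$. Then $\|\hat v\|^2\le1+C\varepsilon'$. By (7.7) and (7.12),

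$$Q(\hat y,\hat p;\hat v)=\nu\|\hat v\|^2+\int_\Omega(w_h+e)z^2dx\le2\delta-\Bigl(\frac c{4\Lambda}-C\vartheta-C\nu\Bigr)\varepsilon' .$$

We now fix $\rho$ small, then $s_0$ large, and finally $\nu_1$ and $h_1$ small. This gives $e\le-c\varepsilon'$ on $B$ and

$$Q(\hat y,\hat p;\hat v)\le2\delta-c\,\varepsilon .$$

*Step 6: conclusion.* Let $h\ge C_*\sqrt{\nu\delta}$ with $C_*\ge1$. Since $\delta\le\nu$, both $h$ and $h^2/\nu$ are at least $C_*\delta$. So (iii) holds for large $C_*$.

The bound for $e$ on $B$ proves the second inequality in (ii). The first one then follows from (7.8) and (3.2).

For (i), use (5.3) with $u_0=\hat u$ and $p=\hat p$. Because $f''=-1$ on the range of the states, the weight is $1+\hat p$ for every $u\in U_{ad}$, and it satisfies (4.1). Lemma 4.2 and the pointwise inequality (5.2) therefore give (5.4) on all of $U_{ad}$. $\square$

REMARK 7.3. For $\delta=\nu$, (SSC) fails as soon as $h\ge C_*\delta$. So Corollary 6.2 is also sharp, up to the constant, among mesh conditions that do not involve $\nu$. In this case $w_h\ge0$ holds pointwise. The identity (5.3) for the discrete problem then shows that $\bar u_h$ is its unique global minimizer.

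**7.3. Testing on the inactive elements only.** Condition (5.5) involves only directions that vanish on a strongly active set. One might hope to weaken the hypothesis of Theorem 5.2 in a similar way. Let $I_h$ be the union of the elements on which $\Pi\bar p_h+\nu\bar u_h=0$. It consists of the inactive and the weakly active elements.

THEOREM 7.4. *For the equation and meshes above there are constants $D,R_1,h_1>0$ with the following property. Let $0<\nu\le h\le h_1$. Then there are a target with $\|y_d\|_\infty\le D$ and a discrete stationary triple such that*

$$Q(\bar y_h,\bar p_h;v)\ge\frac\nu2\|v\|^2\qquad\text{for all }v\in L^2(\Omega)\text{ vanishing outside }I_h , \tag{7.13}$$

*and $\bar u_h$ is a strict local minimizer of the discrete problem. However, (P) has no local minimizer $u$ with $\|y_u-\bar y_h\|\le R_1$.*

*Proof.* Let $s=4/\rho$ and $t=C_0s$, where $C_0$ and $\rho$ are chosen below. Since $s\ge80$, we have $\nu/s<k/8$. Choose $\ell$ as in case (b) above. We add $\sigma\omega$ to the function (7.3), with $\sigma\in[0,sk/16]$, call the result $p$, and apply Lemma 7.1.

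*The continuous problem.* Suppose that $u$ is a local minimizer with $\|y_u-\bar y_h\|\le R_1$. Then $\|y_u-\bar y_h\|_4\le CR_1^{1/2}$. On the square, $W^{2,4}$-regularity holds by odd reflection. So Lemma 7.1 gives $\|p_u-p\|_{C^1}\le1/8$, provided that $R_1$ and $h_1$ are small in terms of $\rho$ and $C_0$.

Consider a segment normal to a side of $S$ along which $s(d-\rho)$ runs through $[-\frac12,\frac12]$. On it, $p_u$ passes through the interval $(-2\nu,-\nu)$ with slope at most $2s$. Hence the set $I=K\cap\{-2\nu<p_u<-\nu\}$ has measure $|I|\ge\nu/s$.

We have $1+p_u\le3-t\psi$. By (2.1) and (7.1),

$$Q(y_u,p_u;\chi_I)\le\nu|I|+(C-ct)|I|^2\le(s+C-ct)|I|^2 .$$

This is negative for a suitable $C_0$ that does not depend on $\rho$. But $1<u<2$ on $I$, so the second-order necessary condition is violated. This is a contradiction.

*The discrete problem.* A triangle belongs to $I_h$ exactly if $-2\nu\le\Pi\bar p_h\le-\nu$ on it. Such a triangle meets the band $\{-2\nu\le p\le-\nu\}$.

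The parameter $\sigma$ moves the band inward by at most $k/16$. Its straight pieces thus stay within distance $5k/16<k/3$ of the mesh line, and no straight triangle belongs to $I_h$. At most $C\rho/k$ other triangles meet the band for some $\sigma$. Each of them belongs to $I_h$ only for $\sigma$ in an interval of length $\nu$. Averaging over $\sigma$, we find a value with

$$|I_h|\le\frac{C\rho}k\cdot k^2\cdot\frac{16\nu}{sk}\le\frac{C\rho\,\nu}s .$$

Let $v$ vanish outside $I_h$. From $1+\bar p_h\ge-t$ and (2.1) we obtain

$$Q(\bar y_h,\bar p_h;v)\ge\nu\|v\|^2-Ct\|v\|_1^2\ge\bigl(\nu-Ct|I_h|\bigr)\|v\|^2\ge(1-CC_0\rho)\,\nu\|v\|^2 .$$

For small $\rho$ this is (7.13).

The Galerkin approximation of $G_m$ is self-adjoint and uniformly bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, hence from $L^1(\Omega)$ to $L^2(\Omega)$. So the same estimate holds for the Hessian of the discrete reduced objective. Outside $I_h$ all multipliers are nonzero. The finite-dimensional second-order sufficient condition now shows that $\bar u_h$ is a strict local minimizer. $\square$
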